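# Service-Level Limits of Fleet Expansion in Energy-Constrained Spatial Queueing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a classical loss system, any service target below 100% can be met by adding servers. We ask whether this remains true for electric service vehicles (ESVs) in the energy-constrained hypercube model of Lin et al. (2026), where dispatch follows fixed preference lists and a unit recharges only when a service takes its battery to a threshold $\theta$ or below. We analyze the exact stochastic system for a fixed set of demand nodes, all of which generate the same energy classes, including requests for a single energy level. We give a necessary and sufficient condition for the loss probability of a class to stay bounded away from zero over all fleet sizes, base locations, and preference lists. The condition involves only the battery capacity $E$, the threshold, and the set of classes, so it holds at every load or at none. When it holds, all but $O(1+\lambda)$ units, in expectation, are stranded at low charge, where $\lambda$ is the total arrival rate. When it fails, the loss decays at least geometrically as units are appended to the end of all lists. For classes $1,\dots,m$, every target below 100% is attainable exactly when $\theta\ge\lfloor E/\lceil E/m\rceil\rfloor$. For $m=E-1$, this is half the battery, and under any lower threshold all backup units together change the loss by only $O(\lambda)$ in light traffic. These results suggest that managers should set the recall threshold before investing in more vehicles or larger batteries.

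## 1. Introduction

Mobile chargers, inspection drones, and cleaning robots carry the energy that their work consumes. Such an ESV can be idle and still be unable to take a request. Lin et al. (2026) capture this feature in an energy-constrained hypercube model. Each request goes to the first idle unit with enough charge on a fixed preference list. After the service, the unit waits in the field unless its battery has reached a recall threshold. They approximate the stationary behavior of this system and use the approximation to design stations and zones.

An operator who loses too much demand in such a system will naturally consider buying more vehicles. Without batteries this always works, because a loss requires every unit to be busy at once. This paper asks the corresponding question for ESVs: *can a sufficiently large fleet meet any service target?*

A small example shows why the answer may be no. Suppose that requests need one or two energy levels, that batteries may not be emptied, and that units are recalled at level 1. A unit at level 2 is not recalled, yet it can serve only small requests. A small request reaches the $k$th unit on a list only if $k-1$ units are busy, which is very rare for large $k$. A large request passes every unit at level 2 and drains the units behind them. With capacity 4, one large request takes a full unit to level 2, so backup units enter that level easily and seldom leave it. With capacity 3 or 5, large requests alone take a full unit to recall. We prove that no fleet can push the loss below a positive floor when the capacity is 4, and that there is no floor when it is 3 or 5. Both statements hold at every load and for all positive proportions of the two request types.

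The general case is harder for two reasons. First, with many energy classes, requests of intermediate size can also travel far down a list, and they can release the units waiting there. Second, when nodes rank the units differently, overflow runs in both directions between units. We address both difficulties with a pathwise bound on the number of units that can be released during any period.

**Contributions.** Our results concern the exact system. They assume a fixed number of demand nodes, each generating the same set of energy classes, including class 1. Several units may be based at one node.

- *A Characterization of Attainable Service Levels.* We identify exactly which classes have a loss floor that no fleet can remove (Theorem 1). The criterion is a subset-sum condition that does not involve arrival rates or travel times.
- *Fleet Saturation and Its Converse.* When a floor exists, the expected number of units that are not stranded is $O(1+\lambda)$, uniformly over fleet sizes and preference lists (Theorem 2). For every class without a floor, appending units to the end of all lists reduces the loss at least geometrically (Theorem 3).
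- *A Closed-Form Recall Rule.* For classes $1,\dots,m$, the smallest threshold that avoids a floor is $\lfloor E/\lceil E/m\rceil\rfloor$ (Proposition 1). A battery upgrade can therefore create a floor.
- *Insights for Light Traffic.* If the floor begins at class $\theta+1$, only first-choice units matter as demand becomes sparse (Theorem 4). In one example with a common list, the limiting loss is 48% for every fleet size.

Section 2 reviews related work. Section 3 defines the system and states the characterization, and Section 4 develops its two directions. Section 5 draws design implications, and Section 6 concludes. Proofs appear in the e-companion.

## 2. Literature Review

### 2.1. Queueing Models of Energy-Constrained Service

The hypercube model is due to Larson (1974), and Hua et al. (2026) give a recent solution method for it. Lin et al. (2026) add battery levels and threshold recall. They observe numerically that a larger battery can lower profit under sparse demand, and they attribute this to delayed replenishment. That observation prompted our question. They do not study the limits of fleet expansion.

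Other recent models send a server to charge with a fixed probability after each service (Fuentes-Quezada and Pender 2026, Kulikov et al. 2026). For the loss system, Kulikov et al. obtain the Erlang formula with an increased offered load, so the loss vanishes as servers are added. Varma et al. (2023) bound the fleet and charger counts needed for a service target when the operator controls dispatch and charging. Afèche et al. (2026) derive optimal return-to-depot thresholds in a fluid model. They also show that ignoring charge can be arbitrarily costly, through idling and detours to the depot. Our obstruction is different. It comes from unequal energy requirements under fixed lists, and it is present even with a single demand node.

### 2.2. Ranked Servers and Stochastic Packing

Systems in which customers take the first suitable server in a fixed order have a long history (see Coffman et al. 1985). Stolyar (2024) studies ranked servers with packing constraints. In these models a departing customer returns the capacity it used. An ESV regains capacity only after consuming enough of it.

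This makes a battery cycle resemble the filling of a bin. Courcoubetis and Weber (1986) characterize, in terms of arrival rates, when some rule can keep a bin-packing system stable. Our floor persists however abundant class-1 requests are, even though they could complete any cycle. The closest combinatorial notion is the *dead-end level* of Csirik et al. (2006), a reachable bin level that the item sizes cannot complete. They use it to analyze the waste of the sum-of-squares algorithm. Our system has no dead ends in that sense, because class 1 is present. We show that preference lists make a level behave as a dead end when it is one for the classes above some cutoff. To our knowledge, neither this effect nor the resulting characterization has been established before.

## 3. The Energy-Constrained Hypercube Queueing System

### 3.1. Problem Definition

There are $J$ demand nodes, a battery capacity $E\ge2$, and a recall threshold $\theta\in\{1,\dots,E-1\}$. The set of energy classes $\mathcal E\subseteq\{1,\dots,E-1\}$ contains 1. Requests of type $(j,e)$ arise at node $j$, need $e\in\mathcal E$ energy levels, and form independent Poisson processes with rates $\lambda w_{je}$. All weights $w_{je}$ are positive, and they sum to one.

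A *fleet* consists of $N\ge1$ units, a base node for each unit, and a preference list for each node that ranks all $N$ units. A unit is *available* for class $e$ if it is idle and its level exceeds $e$. A request goes to the first available unit on its node's list and is lost if there is none.

A unit at level $\ell$ that accepts a class-$e$ request moves to level $\ell-e$ if $\ell-e>\theta$. Otherwise it is *recalled*: after the service it returns to base and is restored to level $E$. These conventions follow the transition equations of Lin et al. (2026). We record each level change, including a recall, at the instant of dispatch. Thus levels always lie in $\{\theta+1,\dots,E\}$, and the level of a busy unit is the one at which it will next be idle.

The busy period following a dispatch covers travel, service, and any return and recharge. Its length is a positive deterministic function of the request type and the unit's base, location, and level. It therefore lies in an interval $[\tau_-,\tau_+]\subset(0,\infty)$ that does not depend on the fleet.

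Throughout, $C,C_0,C_1,\dots$ and the constants in $O(\cdot)$ may depend on $J,E,\theta,\mathcal E,(w_{je}),\tau_-$, and $\tau_+$. They never depend on $\lambda$ or on the fleet.

**Lemma 1.** *For every fleet and every $\lambda>0$, the system has a stationary distribution, to which it converges in total variation from every initial state.*

Let $L_e$ be the stationary probability that no unit is available for class $e$. Because Poisson arrivals see time averages (Wolff 1982), $L_e$ is also the long-run fraction of class-$e$ requests that are lost.

### 3.2. Stranding Classes

**Definition 1.** A class $e\in\mathcal E$ is *stranding* if there are classes $e_1,\dots,e_r\in\mathcal E$, with repetition allowed, such that

$$e_1,\dots,e_r\ge e\qquad\text{and}\qquad \theta<E-(e_1+\dots+e_r)\le e. \tag{1}$$

Let $e^*$ be the smallest stranding class, with $e^*=\infty$ if there is none.

Condition (1) says that requests of class at least $e$ can take a full unit to a level at which it is neither recalled nor able to serve another such request. Every stranding class exceeds $\theta$.

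A unit's *current tour* consists of the requests it has accepted after its latest recall, or since it started with a full battery. Its level equals $E$ minus their total energy. We will repeatedly use the following consequence of the definition:

$$\text{if } e\in\mathcal E,\ e<e^*,\text{ and the current tour contains only classes}\ge e,\text{ then the level exceeds } e. \tag{2}$$

### 3.3. Fleet-Expansion Problem

The operator chooses the number of units, their bases, and all preference lists, with no budget constraint. Our main result determines when this freedom suffices.

**Theorem 1 (Attainable Service Levels).** *In the model of Section 3.1, for every $\lambda>0$ and $e\in\mathcal E$,*

$$\inf_{\text{fleets}}L_e>0\quad\Longleftrightarrow\quad e\ge e^*.$$

*In particular, every service target below 100% is attainable if and only if no class is stranding.*

Theorem 1 follows from Theorems 2 and 3 below.

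## 4. Analysis of the Fleet-Expansion Problem

Both directions use a common time scale. Define

$$h=\max\{\tau_-,1/\lambda\},\qquad q=\lfloor\lambda h\rfloor,\qquad d=h+\tau_+,$$

and call an interval of length $d$ a *round*. With $C_0=2(1+\tau_+/\tau_-)$, we have

$$1\le q\le1+\lambda\tau_-,\qquad 1\le\lambda d\le C_0q. \tag{3}$$

### 4.1. Fleet Saturation

Suppose that $e^*<\infty$. Call a unit *stranded* if it is idle with level at most $e^*$, and let $V(t)$ count the units that are not stranded at time $t$. When $V(t)=0$, the whole fleet is idle, yet no request of class $e\ge e^*$ can be served.

The key step bounds the growth of $V$ over any period by the largest burst of arrivals in that period. The total number of arrivals plays no role.

**Lemma 2 (Release Bound).** *Let $e^*<\infty$ and $s<t$. Let $B$ be the largest number of arrivals in $(s,t]$ that fall within a closed interval of length $\tau_+$. For every fleet and every state at time $s$,*

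$$V(t)\le V(s)+JEB.$$

The reason is that a released unit intercepts later requests like the smallest one it has accepted, and so it shields the units behind it. In the opposite direction, stranding many units requires no unusually large burst.

**Lemma 3 (Sweeps).** *Let $e^*<\infty$. There is a constant $C_1$ with the following property. Take any time $s$ and integer $\kappa\ge1$, and set $s'=s+(\kappa E+1)d$. There is an event, determined by time $s'$, on which no stranded unit is dispatched in $(s,s']$ and*

$$V(s')\le\bigl(V(s)-\kappa q\bigr)^+.$$

*Its conditional probability given the history up to $s$ is at least $\exp(-C_1\kappa q)$.*

We call this event a *sweep of order $\kappa$*. At a fixed load, a sweep that strands $n$ units is likely to occur within a time exponential in $n$. The largest Poisson burst in that time has only about $n/\log n$ arrivals. Stranding therefore outpaces release once $n$ is large, regardless of $N$.

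**Theorem 2 (Fleet Saturation).** *If $e^*<\infty$, there is a constant $C$ such that, for every $\lambda>0$ and every fleet in steady state,*

$$\mathbb E[V]\le C(1+\lambda)\qquad\text{and}\qquad L_e\ge\mathbb P(V=0)\ge\exp\{-C(1+\lambda)\}\quad\text{for all } e\ge e^*.$$

### 4.2. Reserve Units

Call a unit a *reserve unit* if the set of units ranked ahead of it is the same on every list. Units appended in a common order to the end of arbitrary lists are reserve units. Under a common list, every unit is one.

A reserve unit does not affect the units ahead of it. Conditional on their trajectory, it receives Poisson offers above a time-varying cutoff. This cutoff can be very irregular, so we prove a bound that holds for every cutoff function.

**Lemma 4 (Uniform Readiness).** *Let $g:[0,\infty)\to\{0,\dots,E\}$ be any deterministic step function. A single unit starts idle and full. It is offered type-$(j,e)$ requests by independent Poisson processes with rates $\lambda w_{je}\mathbf 1\{e\ge g(t)\}$, and it accepts whenever available. Let $H_e(t)$ be the event that its current tour at time $t$ contains only classes at least $e$. There is a constant $C$, independent of $g$ and $t$, such that*

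$$\mathbb P(H_e(t))\ge\exp\{-C(1+\lambda)\}\qquad\text{for all } e\in\mathcal E \text{ with } e\le e^*.$$

**Theorem 3 (Geometric Decay).** *There is a constant $C$ such that, for every $\lambda>0$, every fleet with $R$ reserve units satisfies*

$$L_e\le\bigl(1-\exp\{-C(1+\lambda)\}\bigr)^R\qquad\text{for all } e\in\mathcal E\text{ with } e<e^*.$$

## 5. Design Implications

### 5.1. Why the Recall Threshold Matters

If $\theta\ge\max\mathcal E$, every idle unit can serve every request. A loss then requires $N$ arrivals within time $\tau_+$, so $L_e\le(\lambda\tau_+)^N/N!$. A much lower threshold can be enough to avoid a floor.

**Proposition 1 (Recall Rule).** *Let $\mathcal E=\{1,\dots,m\}$ with $m\le E-1$. Every service target below 100% is attainable if and only if*

$$\theta\ge\left\lfloor\frac{E}{\lceil E/m\rceil}\right\rfloor. \tag{4}$$

*For $m=E-1$, condition (4) reads $\theta\ge\lfloor E/2\rfloor$, and $e^*=\theta+1$ whenever it fails.*

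The case $m=E-1$ is the full set of classes in Lin et al. (2026). There, recall at half charge is the exact dividing line. Just above that line, the geometric decay in Theorem 3 is of the right order.

**Proposition 2.** *Let $\mathcal E=\{1,\dots,E-1\}$ and $\lfloor E/2\rfloor\le\theta\le E-2$, and let all nodes use a common list. For each $\lambda>0$, there is $c>0$ such that $L_e\ge c^N$ for all $N$ and all classes $e>\theta$.*

With all classes present and a common list, the overall loss therefore has three regimes as $N$ grows. It is bounded away from zero for $\theta<\lfloor E/2\rfloor$, equals $\exp\{-\Theta(N)\}$ for $\lfloor E/2\rfloor\le\theta\le E-2$, and decays faster than any exponential for $\theta=E-1$.

### 5.2. Why Backup Units Help Little under Sparse Demand

The lower bound in Theorem 2 is numerically very small. In light traffic we can compute the loss, and it can be large.

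Call a unit *first-choice* if it heads some list, and a *backup* otherwise. The *zero-load chain* tracks only the levels of the first-choice units, of which there are at most $J$. At each step, it draws a type $(j,e)$ with probability $w_{je}$. The highest-ranked first-choice unit on list $j$ with level above $e$, if there is one, serves the request and completes any recall instantly. This chain has a unique stationary distribution, because class-1 requests can take it from any state to the state in which all levels equal $E$. Let $L_e^0$ be its stationary probability that no level exceeds $e$.

**Theorem 4 (Light Traffic).** *Suppose that $e^*=\theta+1$.*

*(i) There is a constant $C$ such that $|L_e-L_e^0|\le C\lambda$ for every fleet, every class $e$, and every $\lambda>0$.*

*(ii) Suppose also that all nodes use a common list and $N\ge2$. Let $f(\lambda)$ be the fraction of all requests served, let $f_0$ be its limit as $\lambda\downarrow0$, and let $w_{\le\theta}=\sum_j\sum_{e\le\theta}w_{je}$. If $2w_{\le\theta}>f_0$, then $f(\lambda)>f_0$ for all sufficiently small $\lambda>0$.*

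Under a common list, part (i) says that a fleet of any size performs like one vehicle in the limit. Part (ii) says that more demand can raise the service level, because congestion sends small requests to stranded backups and releases them.

For example, take a common list, classes uniformly distributed on $\{1,\dots,E-1\}$, and $\theta<\lfloor E/2\rfloor$. Then

$$f_0=\frac{\theta}{E-1}\left(1+\sum_{\ell=\theta+1}^{E-1}\frac1\ell\right). \tag{5}$$

Table 1 evaluates this formula. The condition in part (ii) holds there for $\theta=3$ and $\theta=4$.

**Table 1.** Light-traffic fraction of requests served with $E=10$, uniform classes, and a common list.

| Threshold $\theta$ | Fraction served | Fleet size |
|---|---|---|
| 1 | 31.4% | any |
| 2 | 51.8% | any |
| 3 | 66.5% | any |
| 4 | 77.6% | any |
| 5 or more | arbitrarily close to 100% | sufficiently large |

### 5.3. How Managers Should Coordinate Battery Capacity and Recall

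The right side of (4) is not monotone in $E$. Take classes $1,\dots,6$ and $\theta=4$. Every target below 100% is then attainable exactly when

$$E\in\{7,8,9,13,14,19\}.$$

Consider an upgrade from $E=9$ to $E=10$ at any fixed load under a common list. It multiplies the overall loss by a factor that tends to infinity with the fleet size. More generally, if $\theta\le m-2$, every sufficiently large capacity has a floor, because it is a sum of terms equal to $m-1$ or $m$. The threshold should therefore be reviewed whenever the battery changes.

An operator who prefers a low threshold can instead change the recall policy. Suppose that a partly charged unit is also recalled after idling for a time $\sigma$, and that this trip and recharge take at most $\tau_+$. Any unit not dispatched during the last $\sigma+2\tau_+$ time units is then idle and full. Hence the loss probability is at most $\{\lambda(\sigma+2\tau_+)\}^N/N!$ under any lists.

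## 6. Conclusion

We have determined when fleet expansion can deliver arbitrarily high service levels in the energy-constrained hypercube model with a fixed set of nodes and a common set of classes. If some class is stranding, a large fleet consists mostly of idle, partly charged units, and no choice of bases or fixed lists removes the loss. Otherwise, reserve units reduce the loss at least geometrically.

Three questions remain open. First, our constants depend on $J$. The location–zoning problem of Lin et al. (2026) places at most one unit at each node, so its large-fleet limit requires $J$ to grow and is not covered here. Second, Theorem 3 exhibits fleets with vanishing loss, but it does not show that every growing sequence of fleets has vanishing loss. Third, we have not determined the true size of the floor under heavy load.

---

# E-Companion: Proofs

Write $\underline w=\min_{e\in\mathcal E}w_{1e}$, and let $|A|$ denote the Lebesgue measure of a set of times $A$.

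## EC.1. Proof of Lemma 1

Call the state in which all units are idle and full, and hence at their bases, the *ground state*. From any state, a period of length $\tau_+$ without arrivals makes all units idle. Let $k$ be the position on list 1 of the last unit that is not full. Suppose that exactly $k$ requests arrive within a time shorter than $\tau_-$, all of type $(1,1)$, followed by a period of length $\tau_+$ without arrivals. Each of the first $k$ units serves one of them, since every level is at least 2.

At most $E$ repetitions make the $k$th unit full without affecting the units behind it. We can then proceed to the earlier units. Thus, for the given fleet and load, the ground state is reached in bounded time with probability bounded below, uniformly in the initial state.

Entrances to the ground state are therefore regeneration epochs with finite mean cycle length. The cycle length has a density, because a cycle begins with an independent exponential sojourn. A regenerative process with these properties has a stationary version and converges to it in total variation (Asmussen 2003, Chapter VI). ∎

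## EC.2. Proof of Lemma 2

It suffices to count the units that are stranded at $s$ but not at $t$. Let $U$ be the set of units that are stranded at $s$ and recalled during $(s,t]$. A unit that is stranded at $s$ and is not in $U$ keeps a level of at most $e^*$. It can fail to be stranded at $t$ only by being busy, and at most $B$ such units are busy at $t$.

*Step 1. Labels.* For $i\in U$, let $s_i$ be its first recall time after $s$. Among the requests that $i$ accepts in $[s_i,t]$, choose one of smallest class. Let $t_i$ be its arrival time, and give $i$ its type $(j,e)$ as a label. Just before $s_i$, the level of $i$ is at most $e^*$. The request accepted at $s_i$ thus has class below $e^*$, and so $e<e^*$.

*Step 2. A unit labeled $(j,e)$ has level above $e$ throughout $[s,t]$.* On $[s,s_i)$, its level is nonincreasing. Just before $s_i$, the level exceeds the class accepted at $s_i$, which is at least $e$. On $[s_i,t]$, its current tour contains only classes at least $e$, so (2) applies.

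*Step 3. At most $B$ units share a label.* Among the units labeled $(j,e)$, let $i$ be the last on list $j$. The request at time $t_i$ passed all the others. By Step 2 they had enough charge, so they were busy. They were idle at $s$, so each was dispatched in $(s,t]\cap[t_i-\tau_+,t_i)$. These dispatches and the one at $t_i$ are distinct arrivals within an interval of length $\tau_+$.

There are at most $J(E-1)$ labels. Hence $V(t)-V(s)\le J(E-1)B+B\le JEB$. ∎

## EC.3. Proof of Lemma 3

*Step 1. Stranding one unit.* Fix $e_1,\dots,e_r$ satisfying (1) for $e^*$. The levels $\ell_k=E-e_1-\dots-e_k$, for $0\le k<r$, are distinct and satisfy $\ell_k>e_{k+1}\ge e^*$. Set $\phi(\ell_k)=e_{k+1}$, and set $\phi(\ell)=e^*$ for every other level $\ell>e^*$. Then $e^*\le\phi(\ell)<\ell$.

Suppose that a unit serves class $\phi(\ell)$ whenever its level is $\ell>e^*$. Its level decreases until it is at most $e^*$ or equals some $\ell_k$, possibly $\ell_0=E$ through a recall. From $\ell_k$, it follows the remaining classes of (1) to a level of at most $e^*$. This deterministic sequence of levels terminates, so it repeats no level. It therefore takes at most $E$ services.

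*Step 2. Prescribing a round.* A *script* is a sequence of $k$ classes, where $0\le k\le q$. A round *follows* the script if it contains exactly $k$ arrivals, all from node 1 and all in its first $h$ time units, with the prescribed classes in order. Since $\lambda h\ge q\ge k$, this has probability at least

$$\exp(-\lambda d)\frac{(\lambda h)^k}{k!}\,\underline w^{\,k}\ge\exp(-C_0q)\,\underline w^{\,q}.$$

All units are idle at the end of such a round. If $k\ge2$, then $h=\tau_-$, so a unit dispatched in the round is still busy when the later requests of the script arrive.

*Step 3. The sweep.* Divide $(s,s']$ into $\kappa E+1$ rounds, and give the first one the empty script. At the start of each later round, take the first $\min\{q,V\}$ units on list 1 that are not stranded. The script consists of the values of $\phi$ at their levels, in list order. The sweep is the event that every round follows its script. Its conditional probability is at least $\exp(-C_1\kappa q)$, where $C_1=(E+1)\{C_0+\log(1/\underline w)\}$.

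On this event, all requests have class at least $e^*$, so no stranded unit accepts one. Each request passes the stranded units and those just dispatched, and it reaches its intended unit. A selected unit remains selected until it is stranded. By Step 1, each block of $E$ rounds after the first round strands at least $q$ further units, or all that remain. ∎

## EC.4. Proof of Theorem 2

Start the system in steady state. Let $\kappa\ge2$ be an integer to be fixed below, and set

$$n=\kappa q,\qquad M=\lceil\exp(C_1n)\rceil,\qquad K=M(\kappa E+1),\qquad T=Kd.$$

The interval $(0,T]$ consists of $K$ rounds, grouped into $M$ consecutive opportunities for a sweep of order $\kappa$. Let $G$ be the event that at least one of these sweeps occurs. By Lemma 3, its conditional probability given the initial state is at least $1-\exp(-1)\ge1/2$.

*Step 1. A pathwise recursion.* Let $Y$ be the largest number of arrivals in one of the $K$ rounds, and let $X=4JEY$. An interval of length $\tau_+$ meets at most two rounds. By Lemma 2, $V$ increases by at most $X/2$ over any subinterval of $[0,T]$. On $G$, we apply this bound before and after a successful sweep. In all cases we obtain

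$$V(T)\le\bigl(V(0)-n\mathbf 1_G\bigr)^++X. \tag{EC.1}$$

The variable $X$ is independent of the initial state.

*Step 2. Bursts are small.* We have $K\le\exp\{(C_1+E+1)n\}$. The number of arrivals in a round is Poisson with mean $\lambda d\le C_0q$. Hence

$$\mathbb E[\kappa^Y]\le K\exp\{\lambda d(\kappa-1)\}\le\exp(C_2n),\qquad C_2=C_0+C_1+E+1.$$

By Markov's inequality, $\mathbb P(Y\log\kappa>C_2n+x)\le\exp(-x)$ for $x\ge0$. Consequently,

$$\bigl(\mathbb E[Y^2]\bigr)^{1/2}\le\frac{C_2n+\sqrt2}{\log\kappa}\le\frac{(C_2+2)n}{\log\kappa}.$$

Since $C_2$ does not depend on $\kappa$, we can fix $\kappa$ with $\log\kappa\ge16JE(C_2+2)$. This choice depends on neither $\lambda$ nor the fleet. It gives $\mathbb E[X]\le n/4$ and $\mathbb E[X^2]\le n^2/16$.

*Step 3. The mean of $V$.* We use the second-moment argument of Kingman (1962). Squaring (EC.1) gives

$$V(T)^2\le V(0)^2-2nV(0)\mathbf 1_G+n^2+2V(0)X+X^2.$$

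The variables $V(0)$ and $V(T)$ are bounded by $N$ and have the same distribution. Taking expectations yields

$$0\le-n\,\mathbb E[V]+n^2+\frac n2\,\mathbb E[V]+\frac{n^2}{16},$$

so $\mathbb E[V]\le3n$.

*Step 4. The floor.* By Markov's inequality, $\mathbb P(V(0)\le6n)\ge1/2$. On that event, a sweep of order $6\kappa$ brings $V$ to zero. Stationarity and Lemma 3 give

$$\mathbb P(V=0)\ge\tfrac12\exp(-6C_1n).$$

By (3), $n\le\kappa(1+\lambda\tau_-)$. Finally, no unit is available for a class $e\ge e^*$ when $V=0$. ∎

## EC.5. Proof of Lemma 4

Let $a_e$ be the infimum of $\mathbb P(H_e(t))$ over all $g$ and $t$. Clearly $a_1=1$. Let $e<e'$ be consecutive classes with $e<e^*$. We show that

$$a_{e'}\ge\beta a_e,\qquad\text{where }\beta=\exp(-3E\lambda d)\,\underline w^{\,E}. \tag{EC.2}$$

The lemma then follows from (3), since there are fewer than $E$ classes.

Call an offer *low* if its class is at most $e$, and *high* otherwise. Low offers occur only on $A=\{u:g(u)\le e\}$, at total rate at most $\lambda$. If $|A\cap(0,t]|<2Ed$, then with probability at least $\exp(-2E\lambda d)\ge\beta$ there is no low offer by time $t$, and $H_{e'}(t)$ holds. We may therefore assume that $|A\cap(0,t]|\ge2Ed$.

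*Step 1. Scenarios.* Choose $0\le s=s_0<s_1<\dots<s_{2E}=t$ such that $|A\cap(s_{k-1},s_k]|=d$ for each $k$. For $k=1,\dots,E$, set $I_k=A\cap(s_{2k-1},s_{2k}]$. These sets are separated from one another, and from $s$, by at least $d>\tau_+$.

For $0\le k\le E$, let $F_k$ be the event that the low offers in $(s,t]$ consist of exactly one type-$(1,e)$ offer in each of $I_1,\dots,I_k$ and no others. These events are disjoint. Since $\lambda d\ge1$,

$$\mathbb P(F_k)\ge\exp(-2E\lambda d)(\lambda d\,w_{1e})^k\ge\delta:=\exp(-2E\lambda d)\,\underline w^{\,E}.$$

Take $U_1,\dots,U_E$ uniform on $I_1,\dots,I_E$, independent of one another and of all offers. *Scenario $k$* keeps the actual history up to $s$ and the actual high offers. It replaces the low offers in $(s,t]$ by type-$(1,e)$ offers at $U_1,\dots,U_k$. Scenario $k$ has the distribution of the actual process conditional on $F_k$. Therefore

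$$\mathbb P(H_{e'}(t))\ge\delta\sum_{k=0}^E\mathbb P\bigl(H_{e'}(t)\text{ holds in scenario }k\bigr)\ge\delta\,\mathbb P\bigl(H_{e'}(t)\text{ holds in some scenario}\bigr). \tag{EC.3}$$

*Step 2. The inserted offers are accepted.* Let $\Omega$ be the event that $H_e(s)$ holds and no high offer arrives in any of the intervals $[U_k-\tau_+,U_k]$. These intervals lie after $s$, so

$$\mathbb P(\Omega)\ge a_e\exp(-E\lambda\tau_+).$$

On $\Omega$, in every scenario, the current tour contains only classes at least $e$ throughout $[s,t]$. By (2), the level exceeds $e$. The unit is also idle when each inserted offer arrives, because it has received no offer during the preceding $\tau_+$ time units. It therefore accepts every inserted offer.

*Step 3. Some scenario succeeds.* Call scenario $k\ge1$ *successful* if it has a recall in $[U_k,t]$. Call scenario 0 successful if it has a recall in $(s,t]$. Only high offers follow such a recall, so success implies $H_{e'}(t)$.

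Suppose that $\Omega$ occurs and no scenario is successful. Then scenario 0 has no recall in $(s,t]$. Scenario $k$ agrees with scenario $k-1$ before $U_k$ and has no recall in $[U_k,t]$. By induction, no scenario has a recall in $(s,t]$. In scenario $E$, the unit thus accepts at least $E$ requests without a recall, which is impossible.

The last probability in (EC.3) is therefore at least $\mathbb P(\Omega)$. This proves (EC.2). ∎

## EC.6. Proof of Theorems 3 and 1

Start with all units idle and full. Fix a reserve unit $i$, and let $P$ be the set of units ahead of it. Because $P$ is an initial segment of every list, its evolution is unaffected by the other units. Let $g(u)$ be the highest level of an idle unit of $P$ just before time $u$, with $g(u)=0$ if there is none. A class-$e$ request at time $u$ is offered to $i$ exactly when $e\ge g(u)$.

*Step 1. The conditional distribution of the offers.* We use a standard thinning construction. Take independent copies $\Pi$ and $\Pi'$ of the arrival process, and run $P$ on $\Pi$, which defines $g$. Form a new arrival process from the points $(u,j,e)$ of $\Pi$ with $e<g(u)$ and the points of $\Pi'$ with $e\ge g(u)$.

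Since $g$ is predictable, the new type-$(j,e)$ counting process has compensator $\lambda w_{je}t$. Counting processes with continuous deterministic compensators and no common jumps are independent Poisson processes (Watanabe's theorem; Brémaud 1981, Chapter II). The new process thus has the correct distribution. It produces the same trajectory of $P$, since it differs from $\Pi$ only in requests that $P$ rejects. Hence, conditional on the trajectory of $P$, unit $i$ is exactly the unit of Lemma 4.

*Step 2. Conditional availability.* Let $e<e^*$ and $t\ge\tau_+$. If $H_e(t-\tau_+)$ holds and no offer arrives in $(t-\tau_+,t]$, then $i$ is idle at $t$, and its level exceeds $e$ by (2). Given the trajectory of $P$, these two events are independent. By Lemma 4, with a larger constant $C$,

$$\mathbb P(i\text{ is available for }e\text{ at }t\mid\text{trajectory of }P)\ge c:=\exp\{-C(1+\lambda)\}.$$

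*Step 3. Conclusion.* Reserve units appear in the same order on every list, and the earlier ones belong to $P$. Conditioning successively, the probability that all $R$ reserve units are unavailable for $e$ at time $t$ is at most $(1-c)^R$. Letting $t\to\infty$ and applying Lemma 1 proves Theorem 3.

For $e<e^*$, a common list has $R=N$, so the infimum of $L_e$ over fleets is zero. For $e\ge e^*$, it is positive by Theorem 2. This proves Theorem 1. ∎

## EC.7. Proof of Proposition 1

A stranding class exists if and only if $E$ is a sum of integers from $\{\theta+1,\dots,m\}$. Indeed, in (1), the classes $e_1,\dots,e_r$ and the remaining level all lie in this set. Conversely, such a sum has at least two terms, because $m<E$. Taking $e$ to be a smallest term and $e_1,\dots,e_r$ to be the others gives (1).

A sum with $k$ terms exists if and only if $k(\theta+1)\le E\le km$. The smallest $k$ satisfying the second inequality is $\lceil E/m\rceil$. Hence a stranding class exists if and only if $\theta+1\le\lfloor E/\lceil E/m\rceil\rfloor$, and Theorem 1 gives (4).

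For $m=E-1$, we have $\lceil E/m\rceil=2$. If $\theta<\lfloor E/2\rfloor$, the single class $e_1=E-\theta-1\ge\theta+1$ satisfies (1) with $e=\theta+1$. ∎

## EC.8. Proof of Proposition 2

Here $e^*=\infty$, and $e_0=E-\theta-1$ lies in $\{1,\dots,\theta\}$. Every accepted class above $\theta$ causes a recall, so $H_{\theta+1}(s)$ means that the level at time $s$ is $E$.

Number the units in list order, and condition on the trajectory of those ahead of unit $i$, as in Section EC.6. Classes at most $\theta$ are offered to $i$ exactly on the set $A=\{u:g(u)=0\}$. Suppose that $|A\cap(0,t]|\ge2d$. Choose $s$ with $|A\cap(s,t]|=2d$, and let $I$ be the later half of $A\cap(s,t]$ by measure. Consider the following three conditions:

- $H_{\theta+1}(s)$ holds.
- The only offer of class at most $\theta$ in $(s,t]$ has type $(1,e_0)$ and arrives in $I$.
- No offer arrives during the $\tau_+$ time units preceding that offer.

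Together they imply that the unit accepts class $e_0$ at level $E$ and then stays at level $\theta+1$ until time $t$. By Lemma 4, their joint conditional probability is at least

$$c:=\exp\{-C(1+\lambda)\}\exp(-3\lambda d)\,\underline w.$$

For fixed $i$, the probability that $|A\cap(0,t]|\ge2d$ tends to one as $t\to\infty$. To see this, consider a period of length $\tau_+$ without arrivals, followed by $N$ class-1 arrivals within time $\tau_-/2$. This pattern keeps all units busy for a time of at least $\tau_-/2$, and it occurs infinitely often almost surely.

Let $b_i(t)$ be the probability that units $1,\dots,i$ all have level $\theta+1$ at time $t$, with $b_0=1$. We have shown that $b_i(t)\ge c\,\{b_{i-1}(t)-o(1)\}$. Letting $t\to\infty$ gives $L_e\ge c^N$ for $e>\theta$. ∎

## EC.9. Proof of Theorem 4 and Equation (5)

We may assume that $\lambda\tau_-\le1$, since otherwise part (i) holds with any $C\ge\tau_-$. Then $q=1$ and $\lambda d\le C_0$. We work in steady state, where the probability that some unit is busy is at most $\lambda\tau_+$.

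*Step 1. Backups are almost always stranded.* Let $W$ count the backups that are not stranded. Set $T=\{(J+1)E+1\}d$, and let $D$ count the dispatches of stranded backups in $(0,T]$. A stranded backup has level $\theta+1$, so it accepts only classes at most $\theta$. Such a request reaches it only if the first-choice unit of the request's node is busy. Hence

$$\mathbb E[D]\le\lambda T\cdot\lambda\tau_+=O(\lambda).$$

Let $G$ be a sweep of order $J+1$ on $(0,T]$. On $G$, no stranded unit is dispatched, and $V$ falls to zero or by at least $J+1$. There are at most $J$ first-choice units, so

$$W(T)\le W(0)+D-\mathbf 1_G\mathbf 1\{W(0)\ge1\}.$$

Taking expectations and using Lemma 3 gives

$$\mathbb P(W\ge1)\le\exp\{C_1(J+1)\}\,\mathbb E[D]=O(\lambda). \tag{EC.4}$$

*Step 2. Part (i).* Call a state *regular* if all units are idle and $W=0$. By (EC.4), the state is regular with probability $1-O(\lambda)$. Let $\nu$ be the stationary distribution of the first-choice levels. Let $\mathbf P$ and $\nu_0$ be the transition matrix and stationary distribution of the zero-load chain.

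Levels change only at arrivals. By stationarity, applying one random request to a stationary state therefore leaves the distribution $\nu$ unchanged. In a regular state, this request acts on the first-choice levels according to $\mathbf P$. Hence $\|\nu\mathbf P-\nu\|_1=O(\lambda)$.

Since $\nu_0$ is unique, the linear map $\mu\mapsto\mu\mathbf P-\mu$ is injective on vectors whose entries sum to zero. Up to relabeling, only finitely many matrices $\mathbf P$ arise over all fleets. Therefore $\|\nu-\nu_0\|_1=O(\lambda)$, uniformly over fleets. In a regular state, class $e$ is lost exactly when no first-choice level exceeds $e$. This proves part (i).

*Step 3. Part (ii).* Number the units in list order, and let $\rho$ be the probability that unit 1 is busy. With its busy periods removed, unit 1 follows the zero-load chain. It therefore serves a fraction $f_0(1-\rho)$ of all requests, where $f_0\ge w_{\le\theta}>0$. By Little's law, $\lambda\tau_-f_0(1-\rho)\le\rho\le\lambda\tau_+$, so $\rho$ has exact order $\lambda$ as $\lambda\downarrow0$.

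A request of class at most $\theta$ that finds unit 1 busy and unit 2 stranded is served by unit 2 and causes its recall. Since $E>\theta+1$, unit 2 must serve another request before it is stranded again. It therefore serves a fraction of at least

$$2w_{\le\theta}\,\mathbb P(\text{unit 1 is busy and unit 2 is stranded}).$$

Suppose that unit 1 is busy and unit 2 is not stranded at time $\tau_+$. Then either $W(0)\ge1$ and a request arrives in $(0,\tau_+]$, or at least two requests arrive in $(0,\tau_+]$. By (EC.4), these events have probability $O(\lambda^2)$. Consequently,

$$f(\lambda)\ge f_0+(2w_{\le\theta}-f_0)\rho-O(\lambda^2),$$

which proves part (ii).

*Step 4. Equation (5).* Under a common list, the zero-load chain has one unit. With uniform classes, the charge left after a service from level $\ell$ is uniform on $\{1,\dots,\ell-1\}$. For $\theta<\ell<E$, the first remaining charge in a cycle that is at most $\ell$ is thus uniform on $\{1,\dots,\ell\}$. A cycle therefore visits level $\ell$ with probability $1/\ell$.

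Each visit to level $\ell$ yields one service and lasts for $(E-1)/(\ell-1)$ requests on average. The expected number of services in a cycle is $1+\sum_{\ell=\theta+1}^{E-1}1/\ell$, and the expected number of requests is

$$1+\sum_{\ell=\theta+1}^{E-1}\frac{E-1}{\ell(\ell-1)}=\frac{E-1}{\theta}.$$

By the renewal-reward theorem and part (i), their ratio is $f_0$. ∎
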